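\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Fil}{\mathfrak{F}}
\newcommand{\Hist}{\mathfrak{H}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\OV}{\overline{V}^t}
\newcommand{\DDE}{\dim_{\mathrm{DE}}}
\newcommand{\dbee}{d_{\mathrm{BEE}}}
\newcommand{\ncov}{\mathcal{N}_{\mathrm{cov}}}
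\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\doris}{\texttt{DORIS}}

\begin{document}

\title{Visit Counts from Eluder Dimension:\\ A Short Proof of No-Regret Learning in Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{zhan2022} that the algorithm \doris{} has $\sqrt K$-regret against an arbitrary policy-revealing opponent in Markov games with general function approximation. We give a short, self-contained proof for oblivious and adaptive opponents, with the same algorithm, assumptions and rate, including the logarithmic factor. The main observation is that eluder dimension $d$ supplies \emph{visit counts}: one greedy pass labels the episodes by integers, each used at most $d$ times, so that the Bellman error at label $m$ decays like $1/\sqrt m$. The errors can then be summed as in a tabular problem. The rest of the proof consists of one regression inequality, one martingale and the Hedge calculation, all derived from $e^z\le 1+z+z^2$.
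\end{abstract}

\section{Introduction}

An agent in a Markov game has to explore an unknown environment while the other agents keep changing their policies. \citet{liu2022} showed that in tabular games it can still compete with its best fixed policy in hindsight, provided that the opponent's policy is disclosed after each episode. \citet{zhan2022} extended this to general function approximation. Their algorithm \doris{} runs Hedge on optimistic least-squares value estimates, and their main theorem bounds its regret in terms of the Bellman Evaluation Eluder (BEE) dimension.

The analysis is much longer than the algorithm. It has three arguments based on Freedman's inequality and two based on Azuma's inequality, partly because the BEE dimension is a minimum over two families of distributions that are treated separately. Its central step, from small past errors to small cumulative error, is imported from \citet[Lemma 41]{jin2021} and has a multi-stage proof of its own. In a tabular problem that step is immediate: the error at the $m$-th visit to a state-action pair is of order $1/\sqrt m$, and each pair has only one $m$-th visit. This suggests a question:

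\begin{center}
\textbf{\textit{Does the tabular counting argument already suffice\\ under general function approximation?}}
\end{center}

We show that it does, once the counts are suitably defined.

\paragraph{Our Contributions.} We prove Theorems 1 and 2 of \citet{zhan2022} together and with explicit constants. There are three simplifications. First, we construct visit counts directly from the definition of eluder dimension (Lemma~\ref{lem:count}). A single partition of the episodes handles all error scales, so there is no need to count large errors threshold by threshold. Second, we view both families of distributions as conditional laws of the observed state-action tuple. This removes the case distinction and lets one martingale absorb the randomness of both the policy and the trajectory. Third, optimism and the bound on past errors become two substitutions into one inequality (Lemma~\ref{lem:reg}). Section~\ref{sec:proof} and Appendix~\ref{app:lemmas} contain the whole proof, and no result from the cited papers is assumed.

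\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\E_\rho[\phi]=\int\phi\,d\rho$. For a distribution $p$ and a function $v$ on a finite set, $\langle p,v\rangle$ is the mean of $v$ under $p$. Logarithms are natural, and sums over $t$ and $h$ run over $[K]$ and $[H]$.

\subsection{Related works}

\paragraph{Eluder dimension.} Distributing rounds among bins that form independent sequences is an idea of \citet{russo2013}. They fix a threshold, show that a round with a larger error depends on few disjoint subsequences, and show that every long sequence has an element depending on many. This bounds the number of large errors, and varying the threshold then bounds their sum. The same route is followed by \citet{jin2021}, in the notes of \citet{foster2023}, and recently by \citet{benyahmed2026}. Dyadic thresholds appear in \citet{wu2023} and \citet{pacchiano2024}. Closest to our construction is the binning of \citet{dann2021}, also used by \citet{zhong2022}. It has one threshold for all bins and costs a factor $\log K$ in the dimension, which the theorem considered here does not allow. We give the $m$-th bin its own threshold, of order $1/\sqrt m$. The resulting bound on the sum is known, but we are not aware of an earlier proof of this form.

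\paragraph{Optimism and Hedge.} The outer structure of our argument is that of \citet{liu2022} and \citet{zhan2022}. The Hedge calculation goes back to \citet{freund1997}, and the telescoping of Bellman residuals appears in \citet{jiang2017}. Lemma~\ref{lem:exp} is the elementary argument behind the version of Freedman's inequality in \citet{beygelzimer2011}. Comparing the first two moments of an excess square loss is standard \citep{jin2021,zhan2022}, and the excess loss of an arbitrary pair of functions is also used by \citet{dann2021}.

\section{Preliminaries}

\subsection{Markov Games}
We control one agent, the \emph{player}, and merge the others into an \emph{opponent}. Let $\X=\mathcal S\times\mathcal A\times\mathcal B$ be the product of the state space and their two action spaces. An episode has $H$ steps and a fixed initial state $s_1$. At step $h$, the tuple $x_h=(s_h,a_h,b_h)$ gives the player a reward $r_h(x_h)\ge0$ and leads to $s_{h+1}\sim P_h(\cdot\mid x_h)$.

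The player and the opponent use Markov policies $\mu\in\Pi$ and $\nu\in\Pi'$. For $\pi=(\mu,\nu)$, let $Q^\pi_h(x)=\E_\pi[\sum_{i=h}^Hr_i(x_i)\mid x_h=x]$, which is assumed to be at most $\Vm$. For a function $u$ on $\X$, let $u(s,\pi)$ be the mean of $u(s,a,b)$ when the actions are drawn from $\pi$ at the relevant step. The value of $\pi$ is $V^\pi=Q_1^\pi(s_1,\pi)$. The Bellman operator
\[
(\T^\pi_hu)(x)=r_h(x)+\E_{s'\sim P_h(\cdot\mid x)}[u(s',\pi)]
\]
satisfies $Q^\pi_h=\T_h^\pi Q^\pi_{h+1}$, where $Q^\pi_{H+1}=0$.

\subsection{Decentralized Policy Learning}
In episode $t\in[K]$ the two sides simultaneously choose $\pi^t=(\mu^t,\nu^t)$. The player sees the trajectory $(x^t_h,r^t_h,s^t_{h+1})_{h\in[H]}$ and is then told $\nu^t$. Its regret is
\[
\reg(K)=\max_{\mu\in\Pi}\sum_tV^{(\mu,\nu^t)}-\sum_tV^{\pi^t}.
\]
An \emph{oblivious} opponent fixes $\nu^1,\dots,\nu^K$ in advance. An \emph{adaptive} opponent may base $\nu^t$ on the earlier episodes.

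\subsection{Function Approximation}
The player has two classes $\F=\prod_h\F_h$ and $\G=\prod_h\G_h$, where $\F_h$ and $\G_h$ consist of functions $\X\to[0,\Vm]$. We set $f_{H+1}=0$ for all $f\in\F\cup\G$. Let $N$ be the least size of a subset of $\F\cup\G$ that approximates every member to within $\Vm/K$ in the distance $\max_h\|f_h-f'_h\|_\infty$, and put $\ncov=NKH$.

\begin{definition}[Distributional eluder dimension, \citealp{jin2021}]
Let $\Phi$ be a class of functions and $\Q$ a family of distributions on $\X$. A sequence $\rho_1,\dots,\rho_n$ in $\Q$ is \emph{$\epsilon$-independent} if each $i\in[n]$ has a witness $\phi\in\Phi$ with
\[
\sum_{k<i}(\E_{\rho_k}[\phi])^2\le\epsilon^2<(\E_{\rho_i}[\phi])^2 .
\]
$\DDE(\Phi,\Q,\omega)$ is the greatest length of a sequence that is $\epsilon$-independent for some $\epsilon\ge\omega$.
\end{definition}

\section{Algorithm: \doris}

Algorithm~\ref{alg} is the algorithm of \citet{zhan2022}. It uses the losses and confidence sets
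\begin{align*}
\Loss^t_h(u;f,\pi)&=\sum_{k<t}\big(u(x^k_h)-r^k_h-f_{h+1}(s^k_{h+1},\pi)\big)^2,\\
\Conf^t(\pi)&=\Big\{f\in\F:\ \Loss^t_h(f_h;f,\pi)\le\inf_{g\in\G}\Loss^t_h(g_h;f,\pi)+\beta\ \text{ for all }h\Big\}.
\end{align*}

\begin{algorithm}[h]
\caption{\doris{} \citep{zhan2022}}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: $\eta$ and $\beta$. Let $p^1$ be uniform on $\Pi$.
\For{$t=1,\dots,K$}
\State Draw $\mu^t\sim p^t$, play one episode, and receive $\nu^t$.
\State For each $\mu\in\Pi$, let $f^{t,\mu}$ maximize $f_1(s_1,(\mu,\nu^t))$ over $f\in\Conf^t(\mu,\nu^t)$.
\State Set $\OV(\mu)=f^{t,\mu}_1(s_1,(\mu,\nu^t))$ and $p^{t+1}(\mu)\propto p^t(\mu)\exp(\eta\OV(\mu))$.
\EndFor
\end{algorithmic}
\end{algorithm}

As usual, maximizers are taken to exist and are selected by a fixed measurable rule. If a confidence set is empty, we let $f^{t,\mu}$ be a fixed member of $\F$. This never happens on the event of Lemma~\ref{lem:reg}, so the convention is immaterial.

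\section{Theoretical Guarantees}

\subsection{Bellman Evaluation Eluder Dimension}
Let $\Phi_h=\{f_h-\T^\pi_hf_{h+1}:f\in\F,\ \pi\in\Pi\times\Pi'\}$. Let $\Q^1_h$ consist of the laws of $x_h$ under the policies in $\Pi\times\Pi'$, and let $\Q^2_h$ consist of the point masses on $\X$. The BEE dimension of \citet{zhan2022} and its stepwise version are
\[
\dbee=\min_{j\in\{1,2\}}\max_h\DDE(\Phi_h,\Q^j_h,K^{-1/2}),\qquad
d_h(\omega)=\min_{j\in\{1,2\}}\DDE(\Phi_h,\Q^j_h,\omega).
\]
Note that $d_h(K^{-1/2})\le\dbee$ for every $h$.

\subsection{Regret Bound}
We phrase the assumptions so that they cover both kinds of opponent.

\begin{assumption}[Finitely many candidates]\label{ass:finite}
$\Pi$ is finite, and each $\nu^t$ lies in a set $\Pi'_t\subseteq\Pi'$ that is fixed before play and has at most $M$ elements.
\end{assumption}

\begin{assumption}[Realizability and generalized completeness]\label{ass:real}
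$Q^\pi_h\in\F_h$ and $\T^\pi_hf_{h+1}\in\G_h$ whenever $t\in[K]$, $h\in[H]$, $\pi\in\Pi\times\Pi'_t$ and $f\in\F$.
\end{assumption}

\begin{theorem}[Regret of \doris]\label{thm:main}
Let Assumptions~\ref{ass:finite} and~\ref{ass:real} hold, and fix $K\in\mathbb N$, $\delta\in(0,1]$ and $\omega>0$. Put $\iota=\log(\ncov|\Pi|M/\delta)$. With probability at least $1-\delta$, \doris{} with $\beta=100\Vm^2\iota$ and $\eta=\sqrt{\log|\Pi|/(K\Vm^2)}$ satisfies
\begin{equation}\label{eq:main}
\reg(K)\le\Vm\sqrt{K\iota}\,\Big(6H+100\sum_h\sqrt{d_h(\omega)}\Big)+HK\omega .
\end{equation}
\end{theorem}

\paragraph{Oblivious and adaptive opponents.} For an oblivious opponent take $\Pi'_t=\{\nu^t\}$, so that $\Pi'$ may be infinite. For an adaptive opponent with finite $\Pi'$ take $\Pi'_t=\Pi'$. Our assumptions are then exactly those of Theorem 1 and Theorem 2 of \citet{zhan2022}, respectively.

\begin{corollary}[Theorems 1 and 2 of \citealp{zhan2022}]\label{cor}
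In the setting of Theorem~\ref{thm:main}, with the conventions $\Vm\ge1$ and $\dbee\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:cor}
\reg(K)\le108\,H\Vm\sqrt{K\dbee\log(\ncov|\Pi|M/\delta)},
\end{equation}
where $M=1$ for an oblivious opponent and $M=|\Pi'|$ for an adaptive one.
\end{corollary}
\begin{proof}
The regret is zero if $|\Pi|=1$. Otherwise $\iota\ge\log2$, so for $\omega=K^{-1/2}$ the last term of \eqref{eq:main} is at most $2H\sqrt{K\iota}$.
\end{proof}

\begin{remark}\label{rem:conv}
The two conventions are implicit in \citet{zhan2022}, whose proof absorbs the same additive terms. Appendix~\ref{app:example} shows that \eqref{eq:cor} fails, for any absolute constant, if either is dropped. Theorem~\ref{thm:main} needs neither.
\end{remark}

\paragraph{Comparison with existing works.} Bound \eqref{eq:main} is slightly sharper than the original, since the family of distributions may change with $h$ and the steps are summed rather than replaced by the worst one. In the proof, Lemma~\ref{lem:reg} takes the place of the three Freedman arguments, Lemma~\ref{lem:count} that of the imported eluder lemma, and \eqref{eq:mart} that of the two Azuma bounds.

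\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Rescaling the rewards, $\F$, $\G$ and $\omega$ by a common factor changes neither the run of the algorithm nor $\iota$ and $d_h(\omega)$, so we take $\Vm=1$. The regret is zero if $|\Pi|=1$ and is always at most $K$. We may therefore assume $|\Pi|\ge2$ and $\iota\le K$. Then $\iota\ge\log(2/\delta)$ and $\eta\le1$.

Let $\Hist_t$ be the $\sigma$-field generated by the first $t-1$ episodes, their policies and $\nu^t$, and let $\Hist_{K+1}$ contain the whole run. The quantities $p^t$, $f^{t,\mu}$ and $\OV$ are determined by $\Hist_t$, and $\mu^t$ has law $p^t$ given $\Hist_t$. For each $h$ fix an index $j$ attaining the minimum in $d_h(\omega)$, and define
\[
\Fil_{t,h}=\begin{cases}\sigma(\Hist_t,\mu^t)&\text{if }j=1,\\ \sigma(\Hist_t,\mu^t,x^t_h)&\text{if }j=2,\end{cases}
\qquad
\rho^t_h=\text{the law of $x^t_h$ given $\Fil_{t,h}$}.
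\]
Then $\rho^t_h\in\Q^j_h$ and $\Hist_t\subseteq\Fil_{t,h}\subseteq\Hist_{t+1}$. From here on the two cases are treated identically.

Since $e^z\le1+z+z^2$ on $[-1,1]$ and $1+z\le e^z$ everywhere,
\begin{equation}\label{eq:mgf}
\E[e^Z]\le\exp\big(\E[Z+Z^2]\big)\qquad\text{whenever }|Z|\le1 .
\end{equation}
Our only tail bound is the following consequence, proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
Let $(\Fil_k)$ be a filtration, and let $Z_k\in[-1,1]$ be $\Fil_{k+1}$-measurable for $k\in[n]$. For any $y>0$, with probability at least $1-e^{-y}$,
\[
\sum_{k\le n}Z_k\le\sum_{k\le n}\E[Z_k+Z_k^2\mid\Fil_k]+y .
\]
\end{lemma}

\subsection{Step 1: Prove Optimism}

\begin{lemma}[Regression inequality]\label{lem:reg}
With probability at least $1-\delta/2$, for all $t\in[K]$, $h\in[H]$, $\pi\in\Pi\times\Pi'_t$ and $f,g\in\F\cup\G$,
\begin{equation}\label{eq:reg}
\Loss^t_h(g_h;f,\pi)-\Loss^t_h(\T^\pi_hf_{h+1};f,\pi)\ge\frac12\sum_{k<t}\E_{\rho^k_h}\big[(g_h-\T^\pi_hf_{h+1})^2\big]-\beta .
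\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:reg}. Steps 1 and 2 take place on this event. Substitute $\pi=(\mu,\nu^t)$ and $f=Q^\pi$ in \eqref{eq:reg}. Then $\T^\pi_hf_{h+1}=f_h$, and the right side is at least $-\beta$ for every $g\in\G$. This says that $Q^\pi\in\Conf^t(\pi)$, so
\begin{equation}\label{eq:opt}
V^{(\mu,\nu^t)}\le\OV(\mu)\qquad\text{for all }t\text{ and }\mu .
\end{equation}

\subsection{Step 2: Count Visits}
Write $f^t=f^{t,\mu^t}$ and $\phi^t_h=f^t_h-\T^{\pi^t}_hf^t_{h+1}\in\Phi_h$. Assumption~\ref{ass:real} gives $\T^{\pi^t}_hf^t_{h+1}\in\G_h$, so $|\phi^t_h|\le1$ on every run. Substitute $\pi=\pi^t$ and $f=g=f^t$ in \eqref{eq:reg}. The left side is at most $\beta$ because $f^t\in\Conf^t(\pi^t)$. By Jensen's inequality,
\begin{equation}\label{eq:past}
\sum_{k<t}\big(\E_{\rho^k_h}[\phi^t_h]\big)^2\le4\beta=400\iota .
\end{equation}
The next lemma, proved in Appendix~\ref{app:count}, turns this into a tabular-style bound.

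\begin{lemma}[Visit counts]\label{lem:count}
Let $d=\DDE(\Phi,\Q,\omega)$. For $t\in[K]$ let $\phi_t\in\Phi$, $\rho_t\in\Q$ and $w_t=|\E_{\rho_t}[\phi_t]|$, and suppose that $w_t^2\le B$ and $\sum_{k<t}(\E_{\rho_k}[\phi_t])^2\le B$. Then the indices $t$ with $w_t>\omega$ can be given positive integer labels $m_t$ such that
\[
w_t\le\sqrt{6B/m_t}\qquad\text{and no label is used more than $d$ times.}
\]
Consequently $\sum_tw_t\le K\omega+5\sqrt{dBK}$.
\end{lemma}

Put $u_t=\sum_h\E_{\rho^t_h}[\phi^t_h]$. By \eqref{eq:past}, the lemma applies at each step $h$ with $B=400\iota\ge1$, and gives
\begin{equation}\label{eq:err}
\sum_tu_t\le HK\omega+100\sqrt{K\iota}\sum_h\sqrt{d_h(\omega)} .
\end{equation}

\subsection{Step 3: Bound the Regret}
Unrolling the update of $p^t$ and applying \eqref{eq:mgf} to each normalizing constant, we have for every $\mu\in\Pi$
\[
1\ge p^{K+1}(\mu)=\frac1{|\Pi|}\prod_t\frac{e^{\eta\OV(\mu)}}{\langle p^t,e^{\eta\OV}\rangle}
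\ge\frac1{|\Pi|}\prod_t\exp\big(\eta\OV(\mu)-\eta\langle p^t,\OV\rangle-\eta^2\big).
\]
Taking logarithms and inserting the value of $\eta$ gives
\begin{equation}\label{eq:hedge}
\sum_t\OV(\mu)\le\sum_t\langle p^t,\OV\rangle+2\sqrt{K\iota}.
\end{equation}

Given $\Hist_t$ and $\mu^t$, the function $f^t$ is fixed and the trajectory follows $\pi^t$. The tower property and telescoping therefore give
\[
\E[u_t\mid\Hist_t,\mu^t]=\sum_h\E_{\pi^t}\big[f^t_h(x_h)-r_h(x_h)-f^t_{h+1}(x_{h+1})\big]=\OV(\mu^t)-V^{\pi^t}.
\]
Averaging over $\mu^t\sim p^t$ shows that
\[
Y_t=\langle p^t,\OV\rangle-V^{\pi^t}-u_t
\]
has mean zero given $\Hist_t$. It is $\Hist_{t+1}$-measurable, and $|Y_t|\le1+H\le2H$. Apply Lemma~\ref{lem:exp} with $Z_t=Y_t\sqrt{\iota/K}/(2H)$ and $y=\iota$. With probability at least $1-\delta/2$ we get $\sum_tZ_t\le2\iota$, that is,
\begin{equation}\label{eq:mart}
\sum_tY_t\le4H\sqrt{K\iota}.
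\end{equation}

With probability at least $1-\delta$, both \eqref{eq:mart} and the event of Lemma~\ref{lem:reg} hold. Then \eqref{eq:opt} and \eqref{eq:hedge} yield
\[
\reg(K)\le2\sqrt{K\iota}+\sum_t\big(\langle p^t,\OV\rangle-V^{\pi^t}\big)=2\sqrt{K\iota}+\sum_tY_t+\sum_tu_t ,
\]
and \eqref{eq:main} follows from \eqref{eq:mart} and \eqref{eq:err}. \qed

\section{Conclusion}
The regret bound of \doris{} follows from one regression inequality and the tabular counting argument, with bin indices in place of visit counts. The construction of the counts does not involve the game, so it also applies to other optimistic analyses that rely on the eluder pigeonhole principle.

\appendix

\section{Proofs of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
By \eqref{eq:mgf}, the factor $\exp(Z_k-\E[Z_k+Z_k^2\mid\Fil_k])$ has mean at most $1$ given $\Fil_k$. The product of these factors thus has mean at most $1$. By Markov's inequality it exceeds $e^y$ with probability at most $e^{-y}$. \qed

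\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
Fix $(t,h,\pi,f,g)$ and put
\[
\phi=g_h-\T^\pi_hf_{h+1},\qquad
\xi_k=f_{h+1}(s^k_{h+1},\pi)-\E_{s'\sim P_h(\cdot\mid x^k_h)}[f_{h+1}(s',\pi)].
\]
We have $|\xi_k|\le1$, and $|\phi|\le2$ because $0\le r_h\le Q_h^\pi\le1$. The left side of \eqref{eq:reg} equals $\sum_{k<t}\Delta_k$, where $\Delta_k=\phi(x^k_h)\,(\phi(x^k_h)-2\xi_k)$. Since $\xi_k$ has mean zero given $\Fil_{k,h}$ and $x^k_h$,
\[
\E[\Delta_k\mid\Fil_{k,h}]=\E_{\rho^k_h}[\phi^2],\qquad
\E[\Delta_k^2\mid\Fil_{k,h}]\le16\,\E_{\rho^k_h}[\phi^2].
\]
Lemma~\ref{lem:exp} with $Z_k=-\Delta_k/32$ and $y=2\iota$ gives, with probability at least $1-e^{-2\iota}$,
\begin{equation}\label{eq:fixed}
\sum_{k<t}\Big(\Delta_k-\tfrac12\E_{\rho^k_h}[\phi^2]\Big)\ge-64\iota .
\end{equation}
Take a union bound over $t$, $h$, $\pi\in\Pi\times\Pi'_t$ and all pairs $f,g$ from a $1/K$-cover of size $N$. The failure probability is at most $KH|\Pi|MN^2e^{-2\iota}\le\delta^2/|\Pi|\le\delta/2$.

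Replacing arbitrary $f,g$ by their approximations in the cover moves $\phi$ and $\xi_k$ by at most $2/K$. It therefore moves $\Delta_k$ by at most $20/K$ and $\frac12\phi^2$ by at most $4/K$. The left side of \eqref{eq:fixed} changes by at most $24\le36\iota$, which proves \eqref{eq:reg} with $\beta=100\iota$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
Start with empty bins numbered $1,2,\dots$, and process the indices $t$ with $w_t>\omega$ in increasing order. When $t$ arrives, the \emph{load} of a bin is the sum of $(\E_{\rho_k}[\phi_t])^2$ over the indices $k$ already in it. The loads add up to at most $B$. Let $n=\lceil2B/w_t^2\rceil$, put $t$ in a least loaded bin among $n+1,\dots,2n$, and let $m_t$ be the number of that bin. Its load before the insertion satisfies
\[
\text{load}\ \le\ \frac Bn\ \le\ \frac{2B}{m_t}\ <\ \frac{2B}{n}\ \le\ w_t^2 .
\]
So the distributions in bin $m$ form an $\epsilon_m$-independent sequence with witnesses $\phi_t$, where $\epsilon_m=\max\{\omega,\sqrt{2B/m}\}$. Hence no bin receives more than $d$ indices. Also $m_t\le2n\le6B/w_t^2$, because $w_t^2\le B$. This proves the claims about the labels.

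If the labeled indices are listed bin by bin, the $i$-th has label at least $i/d$. Therefore
\[
\sum_tw_t\le K\omega+\sum_{i=1}^K\sqrt{6Bd/i}\le K\omega+5\sqrt{dBK}.
\]
This completes the proof. \qed

\section{Example for Remark~\ref{rem:conv}}\label{app:example}
This example is not used in the proof. Take $H=1$, $K\ge3$, $\delta=1/2$, one state and one opponent action. Let $\mathcal A=[K^2]$, let $\Pi$ be the deterministic policies, and let $\F=\G=\{K^{-1/2}\mathbf 1_{\{a\}}:a\in\mathcal A\}$. When all observed rewards are zero, any given algorithm leaves some action $a^*$ unplayed with probability at least $1-1/K$. If the true reward is $K^{-1/2}\mathbf 1_{\{a^*\}}$, its regret is thus $\sqrt K$ with at least that probability. Assumptions~\ref{ass:finite} and~\ref{ass:real} hold with $M=1$.

No residual exceeds $K^{-1/2}$ in absolute value. So with $\Vm=1$ we have $\dbee=0$, and the right side of \eqref{eq:cor} vanishes.

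Now add the constant function $2K^{-1/2}$ to both classes and take $\Vm=2K^{-1/2}$. The same lower bound on the regret applies. Exactly one residual can serve as a witness, and one function cannot witness two terms of an independent sequence. Hence $\dbee=1$, and the right side of \eqref{eq:cor} is only $O(\sqrt{\log K})$.

\end{document}
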